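# On Optimal Memory-Bounded Eigensolvers for a Given Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the spectrum of a symmetric $n\times n$ matrix determines what a one-pass eigensolver can achieve. Each sample is the matrix plus Gaussian orthogonal noise of polynomially large variance. The eigenvalues are known, the eigenvectors are uniformly random, and the solver is any procedure with $n^{2-\gamma}$ bits of memory.

For every limiting spectral distribution and fixed block size, we determine the optimal limiting value of the trace objective exactly, for all but countably many sample budgets. A truly block linear recursion with $O(n\log n)$ bits comes arbitrarily close to it. For projectors, whose $k$-th gap is zero, we obtain the optimal learning curve in closed form.

When $\lambda_k$ lies at distance $\Delta=n^{-o(1)}$ above a bulk that fills an interval, we prove a sample lower bound governed by the bulk average of $\Delta^{-1/2}(\lambda_k-\lambda_j)^{-3/2}$. If $\lambda_k$ is also the largest eigenvalue and has bounded multiplicity, a block solver with fractional momentum matches this bound at fixed accuracy, within a factor $O(\log^2(8/\Delta))$.

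## 1 INTRODUCTION

The top $k$ eigenvectors of a symmetric matrix $A\in\mathbb R^{n\times n}$ solve

$$\max_{X\in\mathbb R^{n\times k}:\,X^\top X=I}\ \operatorname{tr}(X^\top AX).\tag{1}$$

A stochastic solver sees $A$ only through unbiased samples, and is useful because it need not store their average. Xu and Gao (2018) analyzed such solvers in truly block form, where all $k$ columns move together. They showed that at a zero $k$-th gap, convergence is controlled by the nearest positive gaps. They argued that a dependence on gaps is inherent, and asked for optimal rates and for an improvement of their quadratic gap dependence.

An analysis of a particular iteration cannot show that a dependence is inherent. Statistical lower bounds do not settle the matter either, since they also apply to solvers that store the whole matrix. What is needed is a bound on all solvers with limited memory, for the spectrum at hand.

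We prove such bounds for Gaussian matrix noise. The main step shows that the output of any solver with $n^{2-\gamma}$ bits is a polynomial in $A$ applied to nearly independent Gaussian vectors. Processing samples in order limits how fast this polynomial can grow in the complex plane. In the model of Section 3.1, our contributions are as follows:

- For every limiting spectrum and fixed $k$, we express the optimal value of Problem (1) through an explicit matrix recursion, outside a countable set of budgets. Memory between $n\log n$ and $n^{2-\gamma}$ bits gives no asymptotic advantage.
- We solve the recursion for projectors of rank proportional to $n$.
- For a few eigenvalues above a bulk that fills an interval, we prove a lower bound in which every gap $\lambda_k-\lambda_j$ to the bulk appears with exponent $3/2$.
- We match that bound up to logarithms of the gap when $\lambda_1=\lambda_k$ has bounded multiplicity. This covers a simple leading eigenvalue as well as a zero $k$-th gap.

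Section 2 discusses earlier work, and Section 3 defines the model and two solvers. Section 4 contains the analysis, and Section 5 lists its limitations.

## 2 RELATED WORK

Jain et al. (2016), Allen-Zhu and Li (2017) and Huang et al. (2021) proved global rates for Oja's method whose gap-dependent form scales as $\Delta_k^{-2}$. Gu et al. (2026) gave gap-free rates with a statistical lower bound. Pham et al. (2026) showed that, with averaging and enough samples, the leading error term is the classical sum over inverse squared gaps. Momentum under noise was studied by De Sa et al. (2018) and Aguié et al. (2026). Our fractional filter is close to the corner method that Yarotsky (2025) designed for stochastic least squares.

For exact matrix-vector queries, Simchowitz et al. (2018) proved that the Lanczos rate is optimal in the worst case. Chewi et al. (2024) reduced adaptive queries to block Krylov queries. Our Lemma 4.5 plays the same role for algorithms restricted only in their number of bits. Celentano et al. (2020) obtained exact optimality results within the class of general first-order methods.

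Memory lower bounds are known for regression (Sharan et al., 2019), null vectors (Dagan et al., 2019), spiked tensors (Dudeja and Hsu, 2024), planted structures (Garg et al., 2026) and other high-dimensional problems (arXiv:2612.42591). They concern particular hard families. We know of no earlier characterization of memory-bounded eigensolvers for a prescribed spectrum. Table 1 gives a comparison.

**Table 1: Guarantees for eigensolvers**

| Result | Type | Scope | Spectral information |
|---|---|---|---|
| Xu and Gao (2018) | upper | Riemannian solvers | generalized gap |
| Huang et al. (2021) | upper | Oja's method | $k$-th gap |
| Pham et al. (2026) | upper | averaged Oja | all gaps, leading term |
| Simchowitz et al. (2018) | lower | exact products | one hard family |
| Theorem 4.1 | exact | $n^{2-\gamma}$ bits | any limiting law |
| Theorem 4.2 | lower | $n^{2-\gamma}$ bits | all gaps, interval bulk |
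| Theorem 4.3 | upper | Solver B | all gaps, $\lambda_1=\lambda_k$ |

Our proofs use the trace bound on Fisher information of Barnes et al. (2020), the drift representation of Föllmer (1985), and noncommutative martingale inequalities.

## 3 PRELIMINARIES

### 3.1 Memory-Bounded Solvers

Let $\mathrm{St}(n,k)$ be the set of $n\times k$ matrices with orthonormal columns. A GOE matrix $W$ is symmetric with density proportional to $\exp(-n\|W\|_F^2/4)$. The samples are

$$A_t=A+\sigma W^{(t)},\qquad t=1,\dots,T,$$

with independent GOE matrices $W^{(t)}$. Here $A=O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ is a known diagonal matrix with $\|\Lambda\|\le1$.

Throughout, $\gamma\in(0,1)$ is fixed, $n\to\infty$, and $\sigma^2\ge n^\gamma$. For the upper bounds only, we also assume $\sigma\le n^{O(1)}$ in order to bound word lengths.

A *solver with $M$ bits* keeps a state in $\{0,1\}^M$. On reading $A_t$, it replaces the state by an arbitrary measurable function of $t$, $A_t$, the old state and a free random seed. It computes its output $\hat X\in\mathrm{St}(n,k)$ from the last state and the seed.

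### 3.2 Two Truly Block Solvers

Both solvers start from a standard Gaussian $X_0\in\mathbb R^{n\times k}$ and split the stream into equal batches with means $\bar A_1,\bar A_2,\dots$. Products with $\bar A_r$ are accumulated sample by sample.

**Solver A: time-ordered Krylov.** Fix a number $R$ of batches and a nonzero $u\in\mathbb R^{2^R}$. Set

$$B_0=X_0/\sqrt n,\qquad B_r=[\,B_{r-1},\ \bar A_rB_{r-1}\,].$$

Return an orthonormal basis of $B_R(u\otimes I_k)$.

**Solver B: fractional momentum.** Given a gap $\Delta\in(0,2]$, put $L=\log(8/\Delta)$ and $\alpha=2-1/(2L)$. With $s=(1-\zeta)/(1+\zeta)$ and the principal power, define Taylor coefficients by

$$\sum_{t\ge1}\psi_x(t)\zeta^t=\frac{1-s^\alpha}{(2-x)s^\alpha+x-\Delta/4}.\tag{2}$$

For $t=1,\dots,t_*$ compute

$$X_t=\psi_0(t)X_0-\tfrac12\sum_{r=1}^{t-1}\psi_0(t-r)(\lambda_1I-\bar A_r)X_r,\tag{3}$$

and return an orthonormal basis of $X_{t_*}$.

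## 4 Theoretical Analysis

We fix notation, state the results, and derive them from four lemmas. The lemmas are proved in the supplementary material.

### 4.1 Notions and Notations

The letters $C,c$ denote positive absolute constants, and "w.h.p." means with probability tending to one. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with empirical law $\mu_n$. Let $V_l$ hold the top $l$ eigenvectors, and let $\mathcal V$ be the solution set of Problem (1). Put

$$K=\max\{j:\lambda_j=\lambda_k\},\qquad \Delta=\lambda_K-\lambda_{K+1}.$$

If $K=k$ or $\lambda_1=\lambda_k$, then $\Delta$ is the generalized $k$-th gap of Xu and Gao (2018). We use their potential $\Psi(X,V)=1-\prod_j\cos^2\theta_j$, where the $\theta_j$ are the principal angles between $X$ and $V$.

For a probability measure $\mu$ on $[-1,1]$, a budget $\tau>0$ and an integer $R\ge1$, define polynomial matrices by $\Gamma_0=1$ and

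$$\Gamma_{r+1}(z)=\begin{pmatrix}\Gamma_r(z)&z\Gamma_r(z)\\ z\Gamma_r(z)&z^2\Gamma_r(z)+\frac R\tau\int\Gamma_r\,d\mu\end{pmatrix}.\tag{4}$$

By induction, $\int\Gamma_r\,d\mu$ is positive definite. For continuous $f$ on $[-1,1]$, set

$$v_R(\tau)=\max_{u\neq0}\frac{\int f\,u^\top\Gamma_Ru\,d\mu}{\int u^\top\Gamma_Ru\,d\mu},\qquad v(\tau)=\sup_Rv_R(\tau).\tag{5}$$

For isolated eigenvalues, the relevant quantity is

$$\mathcal C=\frac1{n\sqrt\Delta}\sum_{j>K}\frac1{(\lambda_k-\lambda_j)^{3/2}}.$$

Write $\mathcal I=[\lambda_n,\lambda_{K+1}]$. We say that *the bulk fills an interval* if both of the following hold:

- $K$, $1/\Delta$ and $1/|\mathcal I|$ are at most $n^{o(1)}$.
- Subintervals of $\mathcal I$ of length $n^{-o(1)}$ always contain $n^{1-o(1)}$ eigenvalues.

An example is a fixed set of outliers above the quantiles of a density that is continuous and positive inside an interval and has power-law edges.

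### 4.2 Main Results

**Theorem 4.1.** *Fix $k$, $\tau>0$ and a continuous $f$. Suppose that $\mu_n\to\mu$ weakly and $T=\lfloor\tau\sigma^2\rfloor$.*

*(a) For all solvers with $n^{2-\gamma}$ bits and every $\tau'>\tau$,*

$$\limsup_n\ \mathbb E\,\tfrac1k\operatorname{tr}\big(\hat X^\top f(A)\hat X\big)\le v(\tau').$$

*(b) For each fixed $R$, Solver A with a maximizer $u$ of (5) attains the limit $v_R(\tau)$ using $O(n\log n)$ bits.*

*Hence $v$ is nondecreasing, and $v(\tau)$ is the optimal limiting value wherever $v$ is continuous.*

**Corollary.** *Let $A$ be a projector of rank $(\theta+o(1))n$, where $0<\theta<1$, and let $f(z)=z$. For every $\tau>0$, the optimal limiting value is the unique $a\in(\theta,1)$ with*

$$\tau=\frac\theta a+\frac{1-\theta}{1-a}-2+(1-2\theta)\log\frac{a(1-\theta)}{\theta(1-a)}.\tag{6}$$

**Theorem 4.2.** *Suppose that the bulk fills an interval and*

$$T\le c\,\gamma\,\sigma^2\,\mathcal C\,\frac{\log n}{\log(8/\Delta)}.$$

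*Then every solver with $n^{2-\gamma}$ bits has $\min_{V\in\mathcal V}\Psi(\hat X,V)\to1$ in probability.*

**Theorem 4.3.** *Suppose that $\lambda_1=\lambda_k$ and $K,1/\Delta\le n^{o(1)}$. Fix $\epsilon\in(0,1)$. For large $n$, Solver B with suitable batch size and $t_*$ returns $\Psi(\hat X,V_K)\le\epsilon$ with probability at least $0.9$. It uses $n^{1+o(1)}$ bits and*

$$T\le C\,Kk^2\epsilon^{-1}\,\sigma^2\,\mathcal C\,\log(8/\Delta)\log n.$$

**Remark 1.** Suppose the bulk density behaves like $x^a$ at distance $x$ below its edge, with $a>-1$. Then $\mathcal C\asymp\Delta^{a-1}$ for $a<1/2$, and $\mathcal C\asymp\Delta^{-1/2}$ for $a>1/2$. Both improve on $\Delta^{-2}$.

By comparison, the first-order error of an eigenvector of the full sample mean is set by $n^{-1}\sum_{j>K}(\lambda_k-\lambda_j)^{-2}$. This has order $\Delta^{a-1}$ for $a<1$ and is bounded for $a>1$. The two quantities therefore differ polynomially exactly when the edge is thinner than a square root.

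**Remark 2.** Theorems 4.1(a) and 4.2 also hold for vector samples from $N(0,I+\beta A)$, with $\sigma^2=n/\beta^2$, if $\beta$ is small enough in terms of $n$. The proofs use only batch means. A batch covariance $\hat\Sigma$ is a sufficient statistic. For fixed $n$ and $\beta\to0$, the local central limit theorem makes $(\hat\Sigma-I)/\beta$ converge in total variation to our batch mean.

### 4.3 Proofs

Fix a solver with $M\le n^{2-\gamma}$ bits, and let $\tau=T/\sigma^2\le n^{o(1)}$. Put $\varepsilon=n^{-\gamma/40}$ and

$$b=\lceil\varepsilon^{10}\sigma^2\rceil,\qquad h=(1+\varepsilon^2)b/\sigma^2,\qquad R=\lceil T/b\rceil,$$

$$N=\lceil\varepsilon^{-8}\rceil,\qquad q=\lceil4\varepsilon^{-4}n^{1-\gamma}\rceil,\qquad d=(2R+1)q.$$

Then $Rh=(1+o(1))\tau+o(1)$ and $R\sqrt{d/n}\le\varepsilon^3n^{o(1)}$.

*Splitting the noise.* Cut the stream into $R$ batches of size $b$, padding the last with ignored samples. The mean of batch $r$ can be written as

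$$Y_r+\varepsilon h^{-1/2}Z_r,\qquad Y_r=A+h^{-1/2}W_r,$$

with independent GOE matrices $W_r,Z_r$. The deviations from the batch means and the solver's seed are independent of these matrices and of $O$, so we condition on them. The state $\pi_r$ after batch $r$ is then a fixed function of $\pi_{r-1}$ and that batch's mean. Define

$$G_r=\mathbb E[Z_r\mid\pi_{r-1},\pi_r,Y_r],\qquad Q_r(\pi_{r-1},Y_r)=\mathbb E[G_r^2\mid\pi_{r-1},Y_r].$$

The function $Q_r$ depends on the update rule but not on $A$.

*Extracting queries.* Draw $N$ further observations $Y_i^\circ=A+h^{-1/2}W_i^\circ$, which the solver never sees. Let $U_r\in\mathrm{St}(n,q)$ hold the top $q$ eigenvectors of

$$\hat Q_r=N^{-1}\sum_iQ_r(\pi_{r-1},Y_i^\circ),$$

and let $P_r=I-U_rU_r^\top$. The transcript $\Pi_r$ consists of all the $Y_i^\circ$ and the pairs $(Y_jU_j,\pi_j)$ for $j\le r$.

*Sources.* Let $\mathcal X_0=\{0\}$. As a function of $\Pi_{r-1}$, choose $S_r\in\mathrm{St}(n,q)$ orthogonal to $\mathcal X_{r-1}$ such that $\mathcal X_r'=\mathcal X_{r-1}+\operatorname{span}S_r$ contains $\operatorname{span}U_r$. Set $\mathcal X_r=\mathcal X_r'+\operatorname{span}(Y_rU_r)$. Choose $S_{R+1}$ in the same way so that $\mathcal X'_{R+1}$ contains the output. Put

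$$\Xi=[S_1,W_1U_1,\dots,S_R,W_RU_R,S_{R+1}]\in\mathbb R^{n\times d}.$$

*Polynomials.* For $p(z)=\sum_ju_jz^j$ with $u_j\in\mathbb R^d$, let $\mathcal Ep=\sum_jA^j\Xi u_j$. Write $p\oplus u$ for $p$ with the constant $u\in\mathbb R^q$ placed in the next unused block of coordinates. Define nested linear spaces by $\mathcal H_0=\{0\}$ and

$$\mathcal H_r'=\{p\oplus u:\ p\in\mathcal H_{r-1},\ u\in\mathbb R^q\},$$

$$\mathcal H_r=\{(p+\sqrt h\,z\tilde p)\oplus U_r^\top\mathcal E\tilde p:\ p,\tilde p\in\mathcal H_r',\ \mathcal E\tilde p\in\operatorname{span}U_r\}.\tag{7}$$

The element displayed in (7) is mapped to $\mathcal Ep+\sqrt h\,Y_r\mathcal E\tilde p$. Hence $\mathcal E\mathcal H_r=\mathcal X_r$, and every vector in the span of the output equals $\mathcal Ep$ for some $p\in\mathcal H:=\mathcal H'_{R+1}$.

Let $\ell=\lceil2\log n\rceil$ and $\|X\|_{(\ell)}=(\mathbb E\|X\|^\ell)^{1/\ell}$. The first lemma says that, apart from the products $Y_rU_r$, the transcript is weakly informative in every direction.

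**Lemma 4.4.** *The matrix*

$$D=\tfrac{\sqrt h}2\Big(\sum_{i\le N}W_i^\circ+\varepsilon^{-1}\sum_{r\le R}P_rG_rP_r\Big)$$

*satisfies $\|D\|_{(\ell)}\le\varepsilon n^{o(1)}$. Given $\Pi_r$, the density of $O$ with respect to Haar measure is a product of two factors. One depends only on the restriction of $O^\top$ to $\mathcal X_r$. The other is a smooth positive function $\mathcal L_r(A)$ with*

$$\nabla\log\mathcal L_r(A)=n\,\mathbb E[D\mid O,\Pi_r].$$

**Lemma 4.5.** *There is a coupling with an $n\times d$ matrix $\Omega$ of independent $N(0,1/n)$ entries such that $\|O^\top\Xi-\Omega\|_{(\ell)}\le\varepsilon n^{o(1)}$. Consequently, uniformly over deterministic bounded functions $g$,*

$$\mathbb E\Big\|\Xi^\top g(A)\Xi-\Big(\int g\,d\mu_n\Big)I\Big\|\le\varepsilon n^{o(1)}\|g\|_\infty.\tag{8}$$

**Lemma 4.6.** *The bound*

$$\|p(z)\|^2\le6\exp\big(2Rh(|z-z_0|+\rho)^2/m\big)\,|p|^2\qquad(p\in\mathcal H,\ z\in\mathbb C)$$

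*holds in each of the following cases.*

*(i) W.h.p., with $|p|=\|\mathcal Ep\|$ and $(z_0,\rho,m)=(0,1,1)$.*

*(ii) With $|p|^2=|J|^{-1}\sum_{j\in J}\|p(\lambda_j)\|^2$, whenever $z_0$ is real, $|\lambda_j-z_0|\le\rho$ for $j\in J$, and $\|\mathcal Ep\|^2\ge m|p|^2$ on $\mathcal H$.*

**Lemma 4.7.** *For $\Delta/2\le x\le1$, we have $\sum_t\psi_x(t)^2\le CLx^{-3/2}$. Moreover,*

$$\psi_0(t)=w\zeta_*^{-t}+O(\Delta^{-1/2}),$$

*where $w\asymp\Delta^{-1/2}$, $\zeta_*\in[1/3,1)$ and $1-\zeta_*\asymp\sqrt\Delta$. All implied constants are absolute.*

#### Proof of Theorem 4.1

(a) Let $p=\sum_ju_jz^j\in\mathcal H$ and $x=\mathcal Ep$. Lemma 4.6(i) and Cauchy's estimate on $|z|=2$ give $\|u_j\|\le3e^{9Rh}2^{-j}\|x\|$. For continuous $g$,

$$x^\top g(A)x-\int g\|p\|^2d\mu=\sum_{i,j}u_i^\top\Big(\Xi^\top g(A)A^{i+j}\Xi-I\int gz^{i+j}d\mu\Big)u_j.$$

By (8) and weak convergence, the expected norm of each matrix in parentheses tends to zero. These expectations are bounded uniformly in $i,j$. Dominated convergence now gives, in probability and uniformly on $\mathcal H$,

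$$x^\top g(A)x=\int g\|p\|^2d\mu+o(1)\|x\|^2.\tag{9}$$

Take $g=1$. Since $Rh/\tau'\to\tau/\tau'<1$, w.h.p.

$$\|\mathcal Ep\|^2\ge\frac{Rh}{\tau'}\int\|p\|^2d\mu\qquad(p\in\mathcal H).\tag{10}$$

Form the matrices (4) with budget $\tau'$. We claim that there are finitely many linear maps $\Phi_i$ such that

$$\|p(z)\|^2=\sum_i(\Phi_ip)^\top\Gamma_r(z)\,\Phi_ip\qquad(p\in\mathcal H'_{r+1},\ z\in\mathbb R).\tag{11}$$

The top left entry of $\Gamma_r$ is $1$. So any nonnegative quadratic form that does not depend on $z$ can be added to the right side, by including more maps. This proves (11) for $r=0$ and handles each passage from $\mathcal H_r$ to $\mathcal H'_{r+1}$.

For the element $p^+$ displayed in (7),

$$\|p^+(z)\|^2=\|p(z)+\sqrt h\,z\tilde p(z)\|^2+\|\mathcal E\tilde p\|^2.$$

Choose $(p,\tilde p)$ linearly in $p^+$, and put $y_i=(\Phi_ip,\sqrt h\,\Phi_i\tilde p)$. By (4) and the induction hypothesis,

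$$\sum_iy_i^\top\Gamma_r(z)y_i=\|p(z)+\sqrt h\,z\tilde p(z)\|^2+\frac{Rh}{\tau'}\int\|\tilde p\|^2d\mu.$$

By (10), the difference of the last two displays is a nonnegative quadratic form independent of $z$. This proves the claim.

Now (5) and (11) give $\int f\|p\|^2d\mu\le v(\tau')\int\|p\|^2d\mu$ on $\mathcal H$. By (9), each output column satisfies $x^\top f(A)x\le v(\tau')+o(1)$ in probability. Since $f$ is bounded, (a) follows.

(b) Suppose $B$ has a fixed number of columns and bounded norm, and that $(A,B)$ is independent of a GOE matrix $W$. A variance computation shows that, in probability,

$$B^\top g(A)WB\to0,\qquad (WB)^\top g(A)WB-\Big(\int g\,d\mu\Big)B^\top B\to0.$$

The noise in $\bar A_r$ is $\sqrt{R/\tau+o(1)}$ times a GOE matrix. Induction on $r$ therefore gives, for every continuous $g$,

$$B_r^\top g(A)B_r\to\Big(\int g\,\Gamma_r\,d\mu\Big)\otimes I_k.\tag{12}$$

Apply this with $g=1$ and $g=f$. The solver stores $O(2^Rk)$ vectors, and $O(\log n)$ bits per entry make rounding negligible. ∎

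#### Proof of the Corollary

Write $\eta=\tau/R$. Choose a basis in which $\int\Gamma_rd\mu=I$ and $\int z\Gamma_rd\mu$ is diagonal. By (4), the next pencil splits into $2\times2$ blocks. A diagonal entry $a\in(0,1)$ produces the block

$$\begin{pmatrix}a&a\\a&a+\theta/\eta\end{pmatrix}-a'\begin{pmatrix}1&a\\a&a+1/\eta\end{pmatrix}.$$

Its eigenvalues $a'$ solve

$$\frac{a'-\theta}{a'(1-a')}\cdot\frac{a'-a}{a(1-a)}=\eta.\tag{13}$$

One root lies in $(0,\min\{a,\theta\})$ and the other in $(\max\{a,\theta\},1)$. On the latter interval, the left side increases in $a'$ and decreases in $a$. Hence the larger root increases with $a$.

The largest eigenvalues $a_r$ therefore obey (13), with $a_0=\theta$ and $a_R=v_R(\tau)$. Also $0<a_{r+1}-a_r\le\sqrt\eta/4$. Summing (13) gives a Riemann sum for $(y-\theta)/(y^2(1-y)^2)$, whose integral diverges at $1$. So $a_R$ converges to the solution $a$ of

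$$\int_\theta^a\frac{y-\theta}{y^2(1-y)^2}\,dy=\tau,$$

which is (6).

Splitting each batch into $R'$ equal parts can only enlarge the column span in Solver A. Thus (12) gives $v_R\le v_{RR'}$, and the supremum in (5) equals this limit. The limit is continuous in $\tau$, so Theorem 4.1 applies at every budget. ∎

#### Proof of Theorem 4.2

Define

$$\mathcal C_*=\max_{j>K}\frac{j-K}{n\sqrt\Delta\,(\lambda_k-\lambda_j)^{3/2}}.$$

Grouping the gaps dyadically gives $\mathcal C\le C\mathcal C_*\log(8/\Delta)$. Also $c\le\mathcal C_*\le\Delta^{-2}$. A solver may ignore samples, so it suffices to treat $T=\lfloor\gamma\sigma^2\mathcal C_*\log n/2000\rfloor$. Then $\tau\le n^{o(1)}$ and $Rh\le2\tau$.

*Step 1: the polynomials are small on the bulk.* For $p\in\mathcal H$ put

$$x=\mathcal Ep,\qquad \mathsf m=\max_{\mathcal I}\|p\|,\qquad E(p)=n^{-1}\sum_{j>K}\|p(\lambda_j)\|^2.$$

We show that w.h.p., for all $p\in\mathcal H$,

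$$\|x\|^2\ge E(p)/2,\qquad \mathsf m\le n^{o(1)}\|x\|.\tag{14}$$

Both are clear if $\mathsf m\le\|x\|/n$, so assume otherwise.

Expand $p=\sum_ju_j\mathsf T_j$ in the Chebyshev polynomials of $\mathcal I$. Then $\|u_j\|\le2\mathsf m$. The Bernstein ellipse of $\mathcal I$ with parameter $e$ lies in $|z|\le2$, so Lemma 4.6(i) also gives $\|u_j\|\le5e^{9Rh-j}\|x\|$. With $j_0=\lceil9Rh+\log n\rceil\le n^{o(1)}$, we get

$$\|u_j\|\le5\,\mathsf m\min\{1,e^{j_0-j}\}.\tag{15}$$

Apply (8) to $g=\mathsf T_i\mathsf T_j\mathbf 1_{\mathcal I}$ and sum with the deterministic weights in (15). Markov's inequality yields, w.h.p. and uniformly in $p$,

$$\|x\|^2\ge x^\top\mathbf 1_{\mathcal I}(A)x\ge E(p)-\sqrt\varepsilon\,\mathsf m^2.$$

Since $|\mathsf T_j'|\le2j^2/|\mathcal I|$ on $\mathcal I$, (15) bounds the derivative of $p$ there by $Cj_0^3\mathsf m/|\mathcal I|$. Hence $\|p\|\ge\mathsf m/2$ on a subinterval of length $c|\mathcal I|/j_0^3$. The bulk fills $\mathcal I$, so $E(p)\ge n^{-o(1)}\mathsf m^2$. This proves (14).

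*Step 2: growth from the bulk to $\lambda_k$.* Let $j$ attain $\mathcal C_*$. By (14), Lemma 4.6(ii) applies with

$$J=\{K+1,\dots,j\},\qquad z_0=\lambda_{K+1},\qquad\rho=z_0-\lambda_j,\qquad m=\frac{j-K}{2n},$$

and $|p|\le\mathsf m$. We claim that

$$\|p(\lambda_k)\|^2\le6\,\mathsf m^2\exp(21Rh/\mathcal C_*).\tag{16}$$

If $\rho\le2\Delta$, evaluate the lemma at $z=\lambda_k$. Its exponent is at most $4\sqrt3\,Rh/\mathcal C_*$.

Otherwise, consider the disc $|z-z_0|<\rho$ slit along $[\lambda_j,z_0]$. On the slit, $\|p\|^2\le\mathsf m^2$. On the circle, $\|p\|^2\le6\mathsf m^2\exp(8Rh\rho^2/m)$. The map $z\mapsto\sqrt{(z-z_0)/\rho}$ sends this domain to a half-disc, so the harmonic measure of the circle at $\lambda_k$ is

$$\frac4\pi\arctan\sqrt{\Delta/\rho}\le\frac4\pi\sqrt{\Delta/\rho}.$$

The function $\log\|p\|^2$ is subharmonic. The exponent at $\lambda_k$ is therefore at most

$$\frac{32}\pi\cdot\frac{Rh\sqrt\Delta\,\rho^{3/2}}m\le\frac{64}\pi\cdot\frac{Rh}{\mathcal C_*},$$

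which proves (16).

*Step 3: conclusion.* Let $\bar V$ be an orthonormal basis of the eigenspace of $\lambda_k$. Then $\bar V^\top x=\bar V^\top\Xi\,p(\lambda_k)$. Taking $g=\mathbf 1_{\{\lambda_k\}}$ in (8) gives $\mathbb E\|\bar V^\top\Xi\|^2\le\varepsilon n^{o(1)}$. By (14) and (16), w.h.p.

$$\|\bar V^\top\hat X\|^2\le n^{-\gamma/40+42\gamma/2000+o(1)}\to0.$$

Every $V\in\mathcal V$ has a unit eigenvector for $\lambda_k$ in its span. Hence $\Psi(\hat X,V)\ge1-\|\bar V^\top\hat X\|^2$. ∎

#### Proof of Theorem 4.3

Let $H=(\lambda_1I-A)/2$. Its eigenvalues $x_j$ vanish for $j\le K$ and lie in $[\Delta/2,1]$ otherwise. Put $\delta=c\epsilon/(Kk^2)$. Use $t_*=\lceil C\Delta^{-1/2}\log n\rceil$ steps and batches of $\beta\sigma^2$ samples, where $\beta$ is $CL\mathcal C\sqrt\Delta/\delta$ rounded up to make the batch size an integer. This gives the stated $T$, and $1\le\beta\le n^{o(1)}$.

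By Lemma 4.7, the constants can be chosen so that $n\beta\zeta_*^{2t_*}\le1$ and

$$\sum_t\kappa(t)\le\delta,\qquad\text{where }\ \kappa(t)=\frac1{n\beta}\sum_{j>K}\psi_{x_j}(t)^2.$$

Write $\hat\psi_x$ for the function in (2). Then $\hat\psi_x=\hat\psi_0/(1+x\hat\psi_0)$. Solving (3) by generating functions gives

$$X_t=\psi_H(t)X_0+\sum_{r=1}^{t-1}\psi_H(t-r)\xi_r,\qquad\xi_r=\tfrac12(\bar A_r-A)X_r.$$

Condition on $A$. The $\xi_r$ are martingale differences, and $\mathbb E\|y^\top\xi_r\|^2\le\mathbb E\|X_r\|_F^2/(n\beta)$ for each fixed unit vector $y$.

Let $\tilde X_t=\zeta_*^tX_t$, and define

$$e_t=\mathbb E\|\tilde X_t\|_F^2,\qquad e_t^\perp=\mathbb E\|(I-V_KV_K^\top)\tilde X_t\|_F^2,$$

$$d_t=\mathbb E\|V_K^\top(\tilde X_t-\zeta_*^t\psi_0(t)X_0)\|_F^2.$$

Orthogonality of the terms and Lemma 4.7 give

$$e_t^\perp\le kn\beta\zeta_*^{2t}\kappa(t)+\sum_{r=1}^{t-1}\zeta_*^{2(t-r)}\kappa(t-r)e_r,\tag{17}$$

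$$d_t\le\frac{CK}{n\beta\Delta}\sum_{r=1}^{t-1}e_r,\qquad e_t\le e_t^\perp+d_t+\frac{CKk}\Delta.$$

Summing over $t$, the total $S=\sum_{t=1}^{t_*}e_t$ satisfies

$$S\le\delta kn\beta+(\delta+n^{-1+o(1)})S+n^{o(1)}.$$

So $S\le2\delta kn\beta$. It follows that $d_t\le C\delta Kk/\Delta$ and $e_t\le e_t^\perp+\bar e$, where $\bar e=CKk/\Delta$. Induction in (17) now gives

$$e_t^\perp\le2\delta kn\beta\zeta_*^{2t}+2\delta\bar e.$$

Consequently,

$$\tilde X_{t_*}=w'V_KV_K^\top X_0+F,\qquad w'\ge c\Delta^{-1/2},\qquad\mathbb E\|F\|_F^2\le C\delta Kk/\Delta.$$

With probability at least $0.97$, the $K\times k$ Gaussian matrix $V_K^\top X_0$ has smallest singular value at least $c/\sqrt k$. Combining this with Markov's inequality for $F$, with probability at least $0.94$,

$$\Psi(\hat X,V_K)\le\sum_j\sin^2\theta_j\le C\delta Kk^2\le\epsilon.$$

Finally, the solver stores $O(t_*nk)$ numbers. W.h.p. each step amplifies errors by at most $n^{O(1)}$, so $O(t_*\log n)$ bits per number suffice. ∎

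## 5 Discussions

In this model, a solver with $n^{2-\gamma}$ bits cannot asymptotically outperform time-ordered linear recursions on the trace objective. When the bulk fills an interval, the dependence on gaps is inherent, as Xu and Gao (2018) argued, and it involves all the gaps to the bulk.

Several restrictions remain. The noise is Gaussian and orthogonally invariant, and vector samples are covered only by the lower bounds, in the weak-signal limit of Remark 2. Our solvers are tuned to the spectrum. Theorem 4.3 requires $\lambda_1=\lambda_k$, and it differs from Theorem 4.2 by a squared logarithm of the gap and by factors depending on $K$, $\epsilon$ and $\gamma$. We have also not evaluated (5) in closed form beyond two-point spectra.

## Supplementary Material

Besides standard norm bounds for Gaussian matrices, we use three published inequalities. The first two are the Schatten-$\ell$ inequalities of the cited papers. They are stated here in operator norm, which is equivalent because $n^{1/\ell}\le2$. Sums have at most $n$ terms, and $\mathbb E_i$ denotes conditional expectation along a filtration.

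**(F1) Burkholder inequality** (Junge and Xu, 2003; Randrianantoanina, 2007). Symmetric $n\times n$ martingale differences $M_i$ satisfy

$$\Big\|\sum_iM_i\Big\|_{(\ell)}\le C\ell\Big(\Big\|\sum_i\mathbb E_{i-1}M_i^2\Big\|_{(\ell)}^{1/2}+\max_i\|M_i\|_{(\ell)}\Big).$$

**(F2) Stein inequality** (Pisier and Xu, 1997; Junge and Xu, 2005). Random vectors $a_i\in\mathbb R^n$, not necessarily adapted, satisfy

$$\|[\mathbb E_1a_1,\mathbb E_2a_2,\dots]\|_{(\ell)}\le C\ell\,\|[a_1,a_2,\dots]\|_{(\ell)}.$$

**(F3) Triangular truncation** (Kwapień and Pełczyński, 1970). The strictly lower triangular part of an $n\times n$ matrix $B$ has norm at most $C\|B\|\log n$.

### Proof of Lemma 4.4

Let $\mathsf p_r(\pi\mid\pi_{r-1},Y)$ be the probability, over $Z_r$, that the next state is $\pi$. As a function of $Y$, it is either identically zero or smooth and positive. Differentiating the Gaussian density gives

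$$\nabla_Y\log\mathsf p_r(\pi_r\mid\pi_{r-1},Y_r)=\frac{n\sqrt h}{2\varepsilon}G_r.\tag{18}$$

*Norm bound.* For symmetric $B$, we have $\log\mathbb Ee^{\langle B,Z_r\rangle}=\|B\|_F^2/n$. Jensen's inequality on the event that the next state is $\pi_r$ gives

$$\langle B,G_r\rangle\le\log(1/\mathsf p_r)+\|B\|_F^2/n.$$

Taking $B=nG_r/2$ yields $\|G_r\|_F^2\le(4/n)\log(1/\mathsf p_r)$. The state has entropy at most $M$, so $\operatorname{tr}Q_r\le4M/n$. By the choice of $q$,

$$\|P_r\hat Q_rP_r\|\le\frac{4M}{nq}\le\varepsilon^4.$$

Jensen's inequality also gives $0\preceq Q_r\preceq\mathbb EZ_r^2\preceq2I$ and $\|G_r\|_{(\ell)}\le C$.

Let $\bar Q_r=\mathbb E[Q_r(\pi_{r-1},Y_r)\mid A,\pi_{r-1}]$. Given $(A,\pi_{r-1})$, the matrix $\hat Q_r$ averages $N$ independent bounded matrices with mean $\bar Q_r$. By (F1),

$$\|\hat Q_r-\bar Q_r\|_{(\ell)}\le C\ell\varepsilon^4.$$

Consider the filtration generated by $O$, all the $Y_i^\circ$, and $(Y_j,\pi_j)_{j\le r}$. The projector $P_r$ is predictable. So $P_rG_rP_r$ is a martingale difference whose conditional second moment is at most $P_r\bar Q_rP_r$. A second use of (F1) gives

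$$\Big\|\sum_rP_rG_rP_r\Big\|_{(\ell)}\le n^{o(1)}(\varepsilon^2\sqrt R+1).$$

Therefore

$$\|D\|_{(\ell)}\le n^{o(1)}\big(\sqrt{hN}+\varepsilon\sqrt{Rh}+\sqrt h/\varepsilon\big)\le\varepsilon n^{o(1)}.$$

*Factorization.* Write the likelihood of $\Pi_r$ sequentially. The product $Y_jU_j$ contributes the factor

$$\exp\Big(-\tfrac{nh}4\big(2\|(Y_j-A)U_j\|_F^2-\|U_j^\top(Y_j-A)U_j\|_F^2\big)\Big).$$

Since $O^\top(Y_j-A)U_j=O^\top Y_jU_j-\Lambda O^\top U_j$, this depends only on the restriction of $O^\top$ to $\mathcal X_r$.

Let $\mathcal L_r$ be the product of the remaining factors. The density of $Y_i^\circ$ contributes $n\sqrt h\,W_i^\circ/2$ to its logarithmic gradient. The block $P_jW_jP_j$ is independent of $W_jU_j$, so the factor for $\pi_j$ is

$$\mathbb E_W\,\mathsf p_j\big(\pi_j\mid\pi_{j-1},\ (Y_j-P_jY_jP_j)+P_j(A+h^{-1/2}W)P_j\big),$$

where the transcript fixes $Y_j-P_jY_jP_j$. By (18), its logarithmic gradient in $A$ is

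$$\frac{n\sqrt h}{2\varepsilon}\,\mathbb E[P_jG_jP_j\mid O,\Pi_j].$$

Given $(O,\Pi_j)$, the later transcript is independent of $Y_j$. We may thus replace $\Pi_j$ by $\Pi_r$ here. The terms of $D$ with $j>r$ have conditional mean zero, which completes the proof. ∎

### Proof of Lemma 4.5

Apply Gram–Schmidt to the columns of $S_1,Y_1U_1,S_2,\dots,S_{R+1}$, which are almost surely independent. This gives orthonormal vectors $x_1,\dots,x_d$ and leaves the columns of each $S_r$ unchanged. Put $o_i=O^\top x_i$.

We construct the columns of $\Omega$ in order. Each will be Gaussian given the past and measurable with respect to the later $\sigma$-fields. All auxiliary variables introduced below are independent of everything else.

*Noise columns.* Given the past, $W_r$ is a GOE matrix. Let $N_r$ be an auxiliary $q\times q$ matrix with independent $N(0,1/n)$ entries. Then

$$O^\top(P_rW_rU_r+U_rN_r)$$

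has independent $N(0,1/n)$ entries. It is determined by $\Pi_r$, $N_r$ and the restriction of $O^\top$ to $\mathcal X_r$. Its distance from $O^\top W_rU_r$ in $\|\cdot\|_{(\ell)}$ is at most $C\sqrt{q/n}$.

*The law of a column of $S_r$.* Let $x_i$ be such a column. Let $\mathcal G_i$ be generated by $\Pi_{r-1}$, by $o_1,\dots,o_{i-1}$, and by the earlier auxiliary variables.

By Lemma 4.4, the law of $O$ given $\mathcal G_i$ is Haar measure conditioned on $o_1,\dots,o_{i-1}$ and reweighted by $\mathcal L_{r-1}(A)$. So $o_i$ has a smooth positive density $\rho_i$ on the unit sphere orthogonal to $o_1,\dots,o_{i-1}$.

Take a unit vector $y\perp x_1,\dots,x_i$. Rotating $o_i$ towards $O^\top y$ changes $A$ at the rate $[A,\,yx_i^\top-x_iy^\top]$, where brackets denote the commutator. Its inner product with $D$ is $2y^\top[A,D]x_i$. Lemma 4.4 and the tower property therefore give the spherical gradient

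$$\nabla\log\rho_i(o_i)=n\,\mathbb E[a_i\mid\mathcal G_i,o_i],\qquad a_i=2O^\top\Big(I-\sum_{j\le i}x_jx_j^\top\Big)[A,D]x_i.\tag{19}$$

In an orthonormal basis extending $(x_j)$, the vectors $Oa_i/2$ are columns of the strictly lower triangular part of $[A,D]$. By (F3),

$$\|[a_i]_i\|\le C\|D\|\log n.\tag{20}$$

*Gaussian coordinates.* Take auxiliary variables $g_{ji}\sim N(0,1/n)$ and $\chi_i>0$, with $n\chi_i^2$ chi-squared on $n-i+1$ degrees of freedom. Set

$$z_i=\chi_io_i+\sum_{j<i}g_{ji}o_j.$$

Gaussian norm bounds give $\|[z_i-o_i]_i\|_{(\ell)}\le C\sqrt{d/n}$.

Given $\mathcal G_i$, the density of $z_i$ relative to $N(0,I/n)$ is $\rho_i(o_i)$, viewed as a function of $z_i$. Its logarithmic gradient is (19) divided by $\chi_i$. This density is bounded and its gradient is locally integrable, so Gaussian integration by parts is valid.

*Removing the drift.* Run an auxiliary Brownian bridge $z_i(t)$ from $0$ to $z_i$ on $[0,1]$, with variance parameter $1/n$. Let $\mathcal G_{i,t}$ be generated by $\mathcal G_i$ and the path up to time $t$.

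Given $\mathcal G_{i,t}$, the law of $z_i$ is $N(z_i(t),(1-t)I/n)$ reweighted by $\rho_i(o_i)$. Integration by parts identifies the drift of the path as

$$\mathbb E\Big[\frac{z_i-z_i(t)}{1-t}\,\Big|\,\mathcal G_{i,t}\Big]=\mathbb E[a_i/\chi_i\mid\mathcal G_{i,t}].$$

By Lévy's characterization, the path minus its integrated drift is a Brownian motion. Hence

$$\omega_i=z_i-\int_0^1\mathbb E[a_i/\chi_i\mid\mathcal G_{i,t}]\,dt$$

has law $N(0,I/n)$ given $\mathcal G_i$. We take it as the $i$-th column of $\Omega$.

*The total error.* For each fixed $t$, the $\sigma$-fields $\mathcal G_{i,t}$ increase with $i$. The variable $\max_i\chi_i^{-1}$ is independent of $D$ and has bounded $L^\ell$ norm. Thus (F2) and (20) give

$$\|[z_i-\omega_i]_i\|_{(\ell)}\le C\ell\log n\,\|D\|_{(\ell)}.$$

Adding the three errors, we obtain

$$\|O^\top\Xi-\Omega\|_{(\ell)}\le\varepsilon n^{o(1)}+CR\sqrt{d/n}\le\varepsilon n^{o(1)}.$$

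Finally, Bernstein's inequality and a net of the unit sphere in $\mathbb R^d$ give

$$\mathbb E\Big\|\Omega^\top g(\Lambda)\Omega-\Big(\int g\,d\mu_n\Big)I\Big\|\le C\|g\|_\infty\sqrt{d/n}.$$

Since $\|\Omega\|_{(\ell)}\le C$, (8) follows. ∎

### Proof of Lemma 4.6

We first record how the seminorm behaves when a block is appended. In both cases, passing from $\mathcal H_{r-1}$ to $\mathcal H'_r$ gives $|p\oplus u|^2=|p|^2+\|u\|^2$.

For an element $y\oplus u$ of (7), where $y=p+\sqrt h\,z\tilde p$, we have

$$|y|^2+\|u\|^2\le(1+1/R)\,|y\oplus u|^2.\tag{21}$$

This is immediate in case (ii). In case (i), $\mathcal E(y\oplus u)=\mathcal Ey+W_rU_ru$. The vector $\mathcal Ey$ lies in $\mathcal X'_r+A\mathcal X'_r$, which has dimension at most $2d$ and is independent of $W_r$. With probability at least $1-Ce^{-d}$, both the projection of $W_rU_r$ onto this space and the matrix $U_r^\top W_r^2U_r-I$ have norm at most $C\sqrt{d/n}=o(1/R)$. A union bound over $r$ gives (21) w.h.p.

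Fix a point $z\in\mathbb C$. Suppose that $\|p(z)\|^2\le\kappa|p|^2$ on $\mathcal H_{r-1}$ for some $\kappa\ge2$. The same bound then holds on $\mathcal H'_r$.

For $y\oplus u$ as above, put $p_0=p+\sqrt h\,z_0\tilde p\in\mathcal H'_r$. Then

$$y(z)=p_0(z)+\sqrt h\,(z-z_0)\tilde p(z),\qquad|p_0|\le|y|+\sqrt h\,\rho|\tilde p|.$$

Also $\sqrt m\,|\tilde p|\le\|\mathcal E\tilde p\|=\|u\|$. With $\beta^2=h(|z-z_0|+\rho)^2/m$, it follows that

$$\|y(z)\|^2\le\kappa(|y|+\beta\|u\|)^2\le\kappa(1+2\beta^2)\big(|y|^2+\|u\|^2/2\big).$$

Add $\|u\|^2\le\kappa\|u\|^2/2$ and use (21). The bound then holds on $\mathcal H_r$ with constant $\kappa(1+2\beta^2)(1+1/R)$. Starting from $\kappa=2$, the final constant is at most $2e\cdot e^{2R\beta^2}$. ∎

### Proof of Lemma 4.7

The map $\zeta\mapsto s$ sends the unit disc to the right half-plane. On the boundary $s=i\omega$, normalized arc length becomes $d\omega/(\pi(1+\omega^2))$. Note that $1.6<\alpha<2$, and that $|\arg s^\alpha|\le\pi-\pi/(4L)$ on the closed half-plane.

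Let $x\in[\Delta/2,1]$, and put $a=(x-\Delta/4)/(2-x)\in[x/4,x]$. The function (2) is bounded and analytic in the disc, with modulus at most $|1-s^\alpha|/|s^\alpha+a|$. On the boundary,

$$|s^\alpha+a|^2\ge(|\omega|^\alpha-a)^2+\frac{a|\omega|^\alpha}{4L^2}.$$

In Parseval's identity, the range $|\omega|\ge2$ contributes $O(1)$. After the substitution $|\omega|=a^{1/\alpha}y$, the remaining range contributes at most

$$Ca^{1/\alpha-2}\int_0^\infty\frac{dy}{(y^\alpha-1)^2+y^\alpha/(4L^2)}\le CLa^{-3/2}.$$

This proves the first claim.

For $x=0$, the only pole in the half-plane is simple and lies at $s_*=(\Delta/8)^{1/\alpha}$. Since $L/\alpha-L/2=1/(4\alpha)$, we have $s_*\asymp\sqrt\Delta$ and $s_*\le1/2$. Put $\zeta_*=(1-s_*)/(1+s_*)$.

Move the contour in Cauchy's formula for $\psi_0(t)$ to the unit circle. The pole contributes $w\zeta_*^{-t}$, where

$$w=\frac{(1-s_*^\alpha)(1+\zeta_*)^2}{4\alpha\,\zeta_*\,s_*^{\alpha-1}}\asymp\Delta^{-1/2}.$$

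On the circle, $\operatorname{Re}s^\alpha\le0$, so $|s^\alpha-\Delta/8|\ge\max\{|\omega|^\alpha,\Delta/8\}$. The remaining integral is therefore $O(s_*/\Delta)=O(\Delta^{-1/2})$. ∎
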